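# Hardness and Chaos of Deception in Oligopoly Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that knows its rivals' probing signals can steer a model-free Nash seeking algorithm toward a profit of its own choosing. For $N$-firm oligopolies, Tang, Krstic and Poveda proved that this works locally whenever the target profits are *attainable*. They left the computation of the attainable set open and suggested a numerical search over deceptive gains in the unit ball. We prove three limits on this program. All hold for identical firms, with a suitably chosen number of firms, deception graph and positive integral gains. First, it is strongly NP-hard to distinguish an attainable target from one that every stable steady state misses by more than 1%. Second, hardness persists, with an inverse-polynomial gap, when the search is confined to any fixed ball around zero. Such a ball can contain exponentially many stable deceptive equilibria for one target. Third, inside any such ball the reduced deception dynamics can approximate the suspension flow of any diffeomorphism of a closed manifold, while the target is attainable. In particular, a market that starts at its Nash equilibrium can be drawn to a chaotic attractor instead of its target.

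**Keywords:** Nash equilibrium seeking · Deception · Oligopoly · NP-hardness · Invariant manifolds

## 1 Introduction

### 1.1 Motivation

Firms that do not know their demand can learn equilibrium prices by perturbing their prices and observing their profits. The Nash equilibrium seeking (NES) scheme of [3] does this with sinusoidal probes. In [2] it was shown that a player who copies another player's probe can bias the victim's gradient estimate. The deceiver can then tune this bias by integral feedback until its payoff reaches a reference value. The mechanism has since been extended to stochastic probes [4], to games on manifolds [5] and to bandit learning [6].

For $N$-firm oligopolies, [1] proves that every frozen vector of deceptive gains with $|\delta|<1$ preserves stability. It also proves that the adaptive system converges locally, in the practical sense, when the reference costs lie in an attainable set $\Omega$. Two questions remain. The first, raised in [1], is how to compute $\Omega$ beyond the case of one deceiver and one victim treated in [2]. The second is whether convergence extends to the natural initial condition, in which deception is switched on at the Nash equilibrium. To our knowledge, neither question is settled in [1,2,4–6].

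There are negative results for other models. Output feedback stabilization is NP-hard [7,8], and replicator dynamics in matrix games can approximate arbitrary dynamics [9]. Those constructions choose plant or payoff matrices freely. In a market of identical firms the game is fixed, each deceiver has one scalar gain shared by all its victims, and no firm can deceive itself.

### 1.2 Our Contributions

We show that the pattern of who deceives whom, together with the targets and integral gains, is enough to obstruct both extensions of [1].

- Attainability is strongly NP-hard, even with a 1% gap (Theorem 1).
- It remains strongly NP-hard, with a gap of $N^{-6}$, inside any fixed ball $|\delta|<\rho$. With $n$ deceivers, this ball can contain $2^{n/5-O(1)}$ stable equilibria (Theorem 2).
- The locality assumption in [1, Thm. 1] cannot be removed, even when the initial gains, the stable equilibrium and the whole trajectory lie in an arbitrarily small ball. Any suspension flow can be approximated there (Theorem 3).

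In all three results, every deceiver asks for more than its Nash profit. The proof of Theorem 3 follows the method of realization of vector fields of Poláčik [10] and Vakulenko [11], and it borrows the idea of fast auxiliary nodes from [12].

## 2 System Model and Problem Formulation

### 2.1 The Symmetric Oligopoly

We use the market of [1,3] with unit resistances $R_i=1$, marginal costs $m_i=0$ and total demand $S_d=N$, and we call it the *symmetric market*. A common nonzero marginal cost would only shift all prices. If $\bar x$ is the mean price, the cost of firm $i$ is
$$J_i(x)=-x_i(1+\bar x-x_i).$$
The Nash price and the Nash profit both equal $P^0=N/(N-1)$. Throughout, $M:=2N-1$ and $|\cdot|$ is the Euclidean norm.

### 2.2 Deception and Attainability

Each of the $n$ deceivers $k\in\mathcal D$ has a nonempty set of victims $\mathcal D_k\subset[N]\setminus\{k\}$. These sets form the *deception graph*. The other firms are *passive* and have $\delta_i=0$. The closed loop of [1] is
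$$
\begin{aligned}
x_i&=u_i+a_i\sin\omega_it+\delta_i\sum_{j\in\mathcal D_i}a_j\sin\omega_jt,\\
\dot u_i&=-\frac{2K_i}{a_i}J_i(x)\sin\omega_it,\qquad
\dot\delta_k=\varepsilon\varepsilon_k\big(J_k(x)-J_k^{\rm ref}\big).
\end{aligned}\tag{1}
$$
All gains and amplitudes are positive, and the $\omega_i$ are distinct positive rational multiples of $\omega$.

Define the *exposure* of firm $i$ and the total gain by
$$z_i=\sum_{k:\,i\in\mathcal D_k}\delta_k,\qquad T=\sum_{k\in\mathcal D}\delta_k.$$
We specify deception graphs by listing exposures. For example, $z_i=T-\delta_i-\delta_j$ says that every deceiver other than $i$ and $j$ deceives $i$.

Let $K=\operatorname{diag}(K_i)$. As computed in [1], the average of (1) is
$$
\dot u=-K\big(\overline{\mathcal Q}(\delta)u-\mathbf 1\big),\qquad
\dot\delta_k=\varepsilon\varepsilon_k\big(J_k(u)-J_k^{\rm ref}+O(\max_i a_i^2)\big),\tag{2}
$$
where $\overline{\mathcal Q}(\delta)=\frac1N\big(\operatorname{diag}(M-z_i)-\mathbf 1\mathbf 1^\top\big)$ and the remainder is a polynomial in $\delta$. The *stability-preserving set* $\Delta$ consists of the $\delta$ for which $-K\overline{\mathcal Q}(\delta)$ is Hurwitz. On $\Delta$, put $P_i(\delta)=-J_i(\overline{\mathcal Q}(\delta)^{-1}\mathbf 1)$, and let $P_k^{\rm ref}=-J_k^{\rm ref}$. The *reduced dynamics* are
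$$\dot\delta_k=\varepsilon_k\big(P_k^{\rm ref}-P_k(\delta)\big),\qquad k\in\mathcal D.\tag{3}$$

**Definition 1.** A *witness* is an equilibrium $\delta^*\in\Delta$ of (3) with Hurwitz Jacobian. The target is *attainable*, written $J^{\rm ref}\in\Omega$, if it has a witness. It is *profitable* if $P_k^{\rm ref}>P^0$ for all $k\in\mathcal D$.

This notion of attainability is that of [1, Def. 2]. An *instance* consists of $N$, the deception graph, the gains $\varepsilon_k$ and the target. "Strongly NP-hard" means that hardness holds for rational data with polynomially bounded numerators and denominators.

## 3 Main Results

### 3.1 Steady-State Profits

For $z<M$, let
$$\varphi(z)=\frac{1+z}{M-z},\qquad\text{so that}\qquad 1+z=\frac{2N\varphi}{1+\varphi},\qquad \varphi'=\frac{(1+\varphi)^2}{2N}.\tag{4}$$
This is an increasing bijection onto $(-1,\infty)$. Write $\varphi_i=\varphi(z_i)$, and let $\bar\varphi$ be the mean over all $N$ firms.

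**Lemma 1.** *We have $\delta\in\Delta$ if and only if all $z_i<M$ and $\bar\varphi<1$. On $\Delta$,*
$$P_i=\Gamma\,(1-\varphi_i^2),\qquad \Gamma:=(1-\bar\varphi)^{-2},\tag{5}$$
$$\bar\varphi=\frac1M+\frac{2W}{M^2},\qquad W:=\sum_{i=1}^N\Big(z_i+\frac{z_i^2}{M-z_i}\Big).\tag{6}$$

*Proof.* The matrix $K\overline{\mathcal Q}$ is similar to the symmetric matrix $K^{1/2}\overline{\mathcal Q}K^{1/2}$. Thus $\delta\in\Delta$ exactly when $\overline{\mathcal Q}\succ0$. By a Schur complement, this means that all $z_i<M$ and $\sum_i(M-z_i)^{-1}<1$. The last sum equals $(1+\bar\varphi)/2$.

At the steady state, $x_i=(1+\bar x)(1+\varphi_i)/2$. Averaging over $i$ gives $1+\bar x=2/(1-\bar\varphi)$. So firm $i$ has price $(1+\varphi_i)/(1-\bar\varphi)$ and sales $(1-\varphi_i)/(1-\bar\varphi)$, which proves (5). Finally, (6) follows by summing $\varphi(z)-1/M=2Nz/(M(M-z))$. ∎

**Remark 1.** For the general markets of [1], the radius $1$ in [1, Lemma 1] can be improved to $\sqrt2$ and no further. Let $\delta_{ki}=\delta_k$ if $k$ deceives $i$, and $\delta_{ki}=0$ otherwise. In the notation of [1], $\overline{\mathcal Q}$ is symmetric and
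$$x^\top\overline{\mathcal Q}x=\sum_{i<k}\frac{R_\|}{R_iR_k}\big[(2-\delta_{ki})x_i^2-2x_ix_k+(2-\delta_{ik})x_k^2\big].$$
Each bracket is positive definite when $|\delta|<\sqrt2$, because $2(2-p)(2-q)-2=(p+q-2)^2+2-p^2-q^2$. A mutually deceiving duopoly has singular $\overline{\mathcal Q}$ at $\delta=(1,1)$.

### 3.2 Stable Deception Circuits

By (5), a deceiver that nobody deceives fixes $\Gamma$ when it meets its target. Every other target then fixes $\varphi_k$ up to sign. We store bits in these signs. The difficulty is that flipping a sign reverses the direction of that firm's integral feedback, so the flips must be arranged to preserve stability.

We use three components, in which $\beta$ denotes a possibly empty sum of gains of other deceivers.

- The *anchor* $\mathsf o$ is a deceiver with $z_{\mathsf o}=0$.
- A *clamp* is a pair of deceivers with $z_{\mathsf c}=\delta_{\mathsf d}+\beta$ and $z_{\mathsf d}=T-\delta_{\mathsf d}-\delta_{\mathsf c}$.
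- A *switch* $v$ consists of five deceivers with
$$
\begin{gathered}
z_{v_1}=\delta_{v_2}+\beta,\qquad z_{v_2}=\delta_{v_1}+\delta_{v_3}+\delta_{v_5}+\beta,\\
z_{v_3}=T-\delta_{v_3}-\delta_{v_1},\quad z_{v_4}=T-\delta_{v_4}-\delta_{v_1},\quad z_{v_5}=T-\delta_{v_5}-\delta_{v_4}.
\end{gathered}
$$

Our reductions start from a graph. In Sections 3.2–3.4, the constants in $O(\cdot)$ are bounded by fixed polynomials in the size of that graph, so that $n=O(1)$. "Large $N$" means larger than another fixed polynomial in that size.

We will choose $\Gamma^*\in[1,4]$ and numbers $\tau_k\in[\frac12N^{-3},\frac12]$, with $\tau_{\mathsf o}=1/M$ and $\tau_{v_1}=\tau_{v_2}$ in every switch. They determine the target and the gains through
$$
P_k^{\rm ref}=\Gamma^*(1-\tau_k^2),\qquad
\varepsilon_k=\begin{cases}
N^5,&k=\mathsf o,\\[2pt]
\dfrac{N}{\Gamma^*\tau_k(1-\tau_k^2)},&k=v_1,v_2,\\[8pt]
\dfrac{g_kN}{\Gamma^*\tau_k(1+\tau_k)^2},&\text{otherwise}.
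\end{cases}\tag{7}
$$
Here $g_k=10$ for the firms $v_4,v_5$, and $g_k=1$ for the others.

Call $\delta\in\Delta$ *aligned* if $\Gamma=\Gamma^*$, every switch has $(\varphi_{v_1},\varphi_{v_2})=\sigma_v(\tau_{v_1},-\tau_{v_1})$ for some sign $\sigma_v$, and $\varphi_k=\tau_k$ for all other deceivers. An aligned point is an equilibrium of (3). By (4) and (5), row $k$ of its Jacobian is the linear form
$$\gamma_k\,dz_k-\varepsilon_k(1-\tau_k^2)\,d\Gamma,\qquad \gamma_k=\varepsilon_k\Gamma^*\varphi_k(1+\varphi_k)^2/N.\tag{8}$$
By (7), $\gamma_{v_1}\gamma_{v_2}=-1$ and $|\gamma_{v_1}|\in[\frac13,3]$ for either sign $\sigma_v$. For the remaining $k\ne\mathsf o$ we have $\gamma_k=g_k$.

Let $A$ be the matrix of the forms $\gamma_k\,dz_k$, $k\neq\mathsf o$, in the variables $(\delta_k)_{k\ne\mathsf o}$ with $T$ held fixed. The diagonal block of a clamp has characteristic polynomial $\zeta^2+\zeta+1$. For both values of $\sigma_v$, the diagonal block of a switch has characteristic polynomial
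$$(\zeta^3+\zeta^2+\zeta)(\zeta+10)^2+100(\zeta+1)=\zeta^5+21\zeta^4+121\zeta^3+120\zeta^2+200\zeta+100.$$
Its first four Hurwitz determinants are $21$, $2421$, $204420$ and $11999900$. Both kinds of block are therefore Hurwitz.

**Lemma 2.** *Let $\delta$ be aligned, and suppose that:*

1. *for some $\mu\ge N^{-2}$, we have $\partial\bar\varphi/\partial\delta_k=\mu(1+O(1/N))$ for all $k\in\mathcal D$;*
2. *$A$ is block triangular with at most three layers, each a direct sum of switch blocks, clamp blocks and scalars $-1$ or $0$.*

*There is an absolute constant $c_0>0$ such that, for large $N$, the number of eigenvalues of the Jacobian with real part at least $-c_0$ equals the number of zero blocks.*

*Proof.* Use the linear coordinates $y=(d\delta_k)_{k\ne\mathsf o}$ and $w=d\bar\varphi/\mu$. The second term in (8) is $-h_kw$, where $h_k=2\varepsilon_k(1-\tau_k^2)(\Gamma^*)^{3/2}\mu$. We have $h_{\mathsf o}\ge N^3$. For $k\ne\mathsf o$ we have $\varepsilon_k=O(N^4)$, so $h_k/h_{\mathsf o}=O(1/N)$.

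By condition 1, the forms $w$ and $dT$ differ by $O(1/N)$. Hence the linearization is
$$\dot y=(A+O(1/N))y+bw,\qquad \dot w=c^\top y-\lambda w,$$
where $\lambda=h_{\mathsf o}(1+O(1/N))$, $c=O(1)$ and $b/\lambda=O(1/N)$. In the variables $y+bw/\lambda$ and $w/\sqrt N$, its matrix is $\operatorname{diag}(A,-\lambda)+O(N^{-1/2})$.

Choose $c_0\in(0,\frac12)$ so that the roots of the switch polynomial lie strictly to the left of the line $\operatorname{Re}\zeta=-c_0$. The diagonal blocks of $A$ range over a compact set, so their resolvents are uniformly bounded on this line. Since there are at most three layers, the resolvent of $\operatorname{diag}(A,-\lambda)$ is $O(1)$ on the line. For large $N$, no eigenvalue can meet the line as the $O(N^{-1/2})$ term is turned on. ∎

### 3.3 Hardness of Attainability

**Theorem 1.** *For symmetric markets with $P_k^{\rm ref}\ge3P^0$ for all deceivers, it is strongly NP-hard to distinguish between the following cases:*

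- *(a) the target is attainable, with a witness at which all prices and sales are positive;*
- *(b) for every $\delta\in\Delta$, some deceiver has $|P_k(\delta)-P_k^{\rm ref}|>P_k^{\rm ref}/100$.*

Case (b) does not involve the gains $\varepsilon_k$. The problem thus stays hard if the deceivers may choose these gains.

*Proof.* We reduce from graph 4-colorability, which is NP-complete [13]. Take an anchor. For every vertex–color pair $v$, take a switch with $\beta=0$ and a clamp $(\mathsf c_v,\mathsf d_v)$ with $\beta=\delta_{v_2}$. Add the following passive firms:

- for each vertex, one firm with exposure $\sum\delta_{v_2}$, summed over its four pairs;
- for each edge and color, one firm with exposure $\delta_{\mathsf d_v}+\delta_{\mathsf d_{v'}}$, where $v,v'$ pair the two endpoints with that color;
- $L$ *bulk* firms with exposure $T$, where $L$ is a large polynomial in the size of the graph.

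In (7), take $\Gamma^*=4$, $\tau_{v_1}=\tau_{v_2}=3/7$, and $\tau_k=1/M$ otherwise. For large $N$, every target is at least $160/49>3P^0$.

*A coloring gives (a).* Set $\sigma_v=-1$ if the coloring uses the pair $v$, and $\sigma_v=1$ otherwise. Alignment prescribes all deceivers' exposures. Since $A$ is nonsingular, these exposures and $T$ determine a unique $\delta$. By (4),
$$\delta_{v_2}=-\delta_{\mathsf d_v}=\begin{cases}3N/5-1,&\sigma_v=1,\\-3N/2-1,&\sigma_v=-1.\end{cases}$$
Vertex firms then have exposure $3N/10-4$, and edge firms have exposure at most $9N/10+2$. So each of the $O(1)$ non-bulk firms has $|\varphi_i|<1$, with $\varphi_i$ independent of $T$.

We can therefore choose $T$ so that $\bar\varphi=\frac12$, and this gives $\varphi(T)=\frac12+O(1/N)$. The resulting point is aligned, and all prices and sales are positive. Condition 1 of Lemma 2 holds with $\mu=L(1+\varphi(T))^2/(2N^2)$, since non-bulk firms contribute $O(N^{-2})$ to each derivative. The layers of $A$ are the switches and the clamps, with no zero block. The point is thus a witness.

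*Failure of (b) gives a coloring.* Suppose that $\delta\in\Delta$ meets every target to within 1%. The anchor gives $\Gamma/\Gamma^*\in[0.99,1.01]$, and so
$$\frac{99}{101}\le\frac{1-\varphi_k^2}{1-\tau_k^2}\le\frac{101}{99}.$$
For large $N$, this implies $|\varphi_{v_1}|>0.405$ and $|\varphi_{\mathsf c_v}|<1/7$.

Call $v$ *selected* if $\varphi_{v_1}<0$. By (4), an unselected pair has $\delta_{v_2}>0.57N-1$. A selected pair has
$$\delta_{\mathsf d_v}=z_{\mathsf c_v}-z_{v_1}>(1.36-\tfrac13)N>N.$$
If a vertex had no selected color, its firm would have exposure above $M$. The same would hold for an edge firm whose two pairs were both selected. Lemma 1 excludes both possibilities. Choosing one selected color at each vertex therefore gives a proper coloring. ∎

### 3.4 Hardness for Small Deceptive Gains

The witnesses above have entries of order $N$, whereas [1] proposes to search the unit ball. In that ball $|z_i|\le\sqrt N$, so by (5) all profits equal $1+O(N^{-1/2})$. Small gains can therefore only produce small differences in profit. Resolving these differences is still hard.

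**Theorem 2.** *Fix a rational $\rho\in(0,1]$. For symmetric markets with profitable targets, it is strongly NP-hard to distinguish between the following cases:*

- *(a) there is a witness with $|\delta^*|<\rho$;*
- *(b) for every $\delta\in\Delta$, some deceiver has $|P_k(\delta)-P_k^{\rm ref}|>N^{-6}$.*

*Moreover, there is a constant $C_\rho$ such that, for infinitely many $n$, some such instance with $n$ deceivers has at least $2^{(n-C_\rho)/5}$ witnesses in the ball $|\delta|<\rho$.*

*Proof.* We reduce from unweighted MAX-CUT [13]. The input is a graph with vertex set $\mathcal V$ and $e\ge1$ edges, and an integer $0\le\kappa\le e$. Let $U(\sigma)$ count the edges left uncut by $\sigma\in\{\pm1\}^{\mathcal V}$. The question is whether $U(\sigma)\le\kappa$ for some $\sigma$. Put
$$F=\lceil24/\rho^2\rceil,\qquad \eta=\frac{\rho}{25(|\mathcal V|+e)}.$$

*Deceivers.* Take an anchor $\mathsf o$ and six more deceivers $\mathsf a,\mathsf b,\mathsf c_1,\mathsf c_2,\mathsf d_1,\mathsf d_2$. Each of these seven, except $\mathsf b$, has $F$ *followers*. A follower $\mathsf f$ is a deceiver with $z_{\mathsf f}=T-\delta_{\mathsf f}$. Its *nominal gain* is $1/F$ if it follows $\mathsf a,\mathsf c_1$ or $\mathsf c_2$, and $-1/F$ otherwise. Let $X_k$ be the sum of the gains of $k$ and its followers, and set
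$$z_{\mathsf a}=T-X_{\mathsf a},\quad z_{\mathsf b}=X_{\mathsf a}+X_{\mathsf d_1}+X_{\mathsf d_2},\quad z_{\mathsf c_j}=X_{\mathsf d_j},\quad z_{\mathsf d_j}=T-X_{\mathsf d_j}-X_{\mathsf c_j}.$$
For each $v\in\mathcal V$, add a switch with $\beta=X_{\mathsf d_1}$. Then $n=5|\mathcal V|+6F+7$, and we have the identities
$$T=z_{\mathsf a}+z_{\mathsf b}-z_{\mathsf c_1}-z_{\mathsf c_2},\qquad X_{\mathsf a}=T-z_{\mathsf a},\qquad \delta_{v_2}=z_{v_1}-z_{\mathsf c_1}.\tag{9}$$

*Passive firms.* A *test* of a sum of gains $S$ consists of $L$ firms with exposure $S$ and $L$ firms with exposure $T-S$. Here $L$ is a large polynomial. Include:

- a test of $\delta_{\mathsf b}$, and a test of $\delta_{v_2}+\delta_{v'_2}$ for every edge $vv'$;
- one firm with exposure $X_{\mathsf a}$;
- for each deceiver $k$, exactly $n-|\mathcal D_k\cap\mathcal D|$ *private victims* with exposure $\delta_k$.

With $D=n+L(e+1)$, we obtain
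$$W=DT+X_{\mathsf a}+\sum_i\frac{z_i^2}{M-z_i}.\tag{10}$$
For large $L$ we have $N\le3L(e+1)$. Thus $D\ge N/3$, and $\chi:=2L/M\ge1/(3(e+1))$.

*Targets.* Let $\Gamma^*$ be the value of $\Gamma$ that corresponds through (6) to
$$W^*=1+\chi\eta^2(4\kappa+2).$$
Take $\tau_{v_1}=\tau_{v_2}=\eta/(2N)$. For the other deceivers take $\tau_k=\varphi(z_k^*)$, where

- $z_k^*=-1+N^{-2}$ for $k=\mathsf a,\mathsf b,\mathsf c_1,\mathsf c_2$;
- $z_k^*$ is minus the nominal gain if $k$ is a follower;
- $z_k^*=0$ otherwise.

Since $W^*\ge1$ and $\tau_k\le1.1/M$, we have $P_k^{\rm ref}/P^0\ge(1+4/M^2)(1-1.21/M^2)>1$. The target is profitable.

*Failure of (b) gives a cut.* Suppose that $\delta\in\Delta$ meets all targets to within $N^{-6}$. The anchor gives $\Gamma=\Gamma^*+O(N^{-6})$. Hence $W=W^*+O(N^{-4})$ and $|\varphi_k|=\tau_k+O(N^{-3})$ for every deceiver.

By (4), the exposures of $\mathsf a,\mathsf b,\mathsf c_1,\mathsf c_2$ are all $-1+O(N^{-2})$, whatever the signs of their $\varphi_k$. Then (9) gives, for some signs $\sigma_v$,
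$$T=O(N^{-2}),\qquad X_{\mathsf a}=1+O(N^{-2}),\qquad \delta_{v_2}=\sigma_v\eta+O(1/N).$$
Every term of the sum in (10) is nonnegative on $\Delta$. Keeping only the edge tests yields
$$W\ge1+4\chi\eta^2U(\sigma)+O(1/N).$$
For large $N$, comparison with $W^*$ forces $U(\sigma)\le\kappa$.

*A cut gives an aligned point.* Suppose $U(\sigma)\le\kappa$. Set $T=0$ and $\delta_{\mathsf b}=s$, and give each deceiver other than $\mathsf o,\mathsf b$ the exposure prescribed by alignment with signs $\sigma$. By (9), $\mathsf b$ then has its prescribed exposure too. These linear equations have a unique solution, in which:

- followers have their nominal gains, which sum to zero;
- $\mathsf a,\mathsf c_j,\mathsf d_j$ have gains $\pm N^{-2}$;
- all switch firms have gains $\pm\eta+O(1/N)$, with $\delta_{v_2}=\sigma_v\eta+O(1/N)$;
- $\delta_{\mathsf o}$ is determined by $T=0$.

For $s\in[\eta,3\eta\sqrt e]$ this point lies in $\Delta$, and (10) becomes
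$$W=1+\chi\big(4\eta^2U(\sigma)+s^2\big)+O(1/N).$$
This is below $W^*$ at the left endpoint and above $W^*$ at the right endpoint. Some $s$ in the interval therefore gives an aligned point $\delta^*$. Its follower coordinates have norm $\sqrt{6/F}\le\rho/2$. Its other coordinates have $\ell_1$-norm at most $12\eta(|\mathcal V|+e)<\rho/2$. Hence $|\delta^*|<\rho$.

*The aligned point is a witness.* By (10), $\partial W/\partial\delta_k=D+O(1)$. So condition 1 of Lemma 2 holds with $\mu=2D/M^2$. The three layers of $A$ are the followers; then $\mathsf a$ and the two clamp blocks $(\mathsf c_j,\mathsf d_j)$; then the switches and $\mathsf b$. Only $\mathsf b$ gives a zero block. Thus $n-1$ eigenvalues have real part below $-c_0$, and the remaining eigenvalue is real.

We find its sign from the determinant. The anchor row of (8) is $-h\,dW$ with $h>0$. Use it to remove the $d\Gamma$ terms from the other rows. Next use the first identity in (9) to turn row $\mathsf b$ into $dT$, and replace the variable $\delta_{\mathsf o}$ by $T$. These operations preserve the determinant.

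Row $\mathsf b$ now has the single nonzero entry $1$, in column $T$. Column $\mathsf b$ has the single entry $-h\,\partial_sW$, in the anchor row. So the determinant equals $h\,\partial_sW\det A'$, where $A'$ is $A$ without row and column $\mathsf b$. The matrix $A'$ is Hurwitz of order $n-2$.

When $s$ varies, only the test of $\delta_{\mathsf b}$ and the private victims of $\mathsf b$ and $\mathsf o$ change exposure. By (10), $\partial_sW=2\chi s+O(1/N)>0$. The determinant therefore has sign $(-1)^n$, and the remaining eigenvalue is negative. This proves (a).

Finally, if $\kappa=e$, then each of the $2^{|\mathcal V|}$ sign vectors gives a different witness. The last claim follows with $C_\rho=6F+7$. ∎

**Remark 2.** The number of deceivers must grow in Theorems 1 and 2 unless P = NP. By Lemma 1 and the Routh–Hurwitz criterion, attainability is an existential sentence in $n$ real variables, with degrees polynomial in $N$. For fixed $n$, it is decidable in polynomial time [14].

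### 3.5 Complex Dynamics with an Attainable Target

We now ask whether a market finds a witness when one exists. Let $g$ be a smooth diffeomorphism of a closed manifold $\Sigma$. Its *suspension* is the vector field $f=\partial/\partial\theta$ on
$$\mathcal M=(\Sigma\times\mathbb R)\big/\big((p,\theta+2\pi)\sim(g(p),\theta)\big).$$
Fix a $C^1$-open neighborhood $\mathcal U$ of $f$, small enough that its members have no zeros. We call a compact invariant manifold *normally attracting* if it is 2-normally hyperbolic with no unstable normal directions [15].

**Definition 2.** A smooth system *realizes* $\mathcal U$ if it has both of the following:

1. a normally attracting invariant manifold $\mathcal A$, which is the image of a $C^2$ embedding of $\mathcal M$ that pulls the vector field back to a member of $\mathcal U$;
2. an equilibrium with Hurwitz Jacobian.

**Theorem 3.** *For every such $g$ and $\mathcal U$ and every $\rho\in(0,1]$, there is a symmetric market with a deception graph, gains $\varepsilon_k>0$ and a profitable target for which the following hold.*

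1. *System (3) realizes $\mathcal U$, with both $\mathcal A$ and the equilibrium inside the ball $|\delta|<\rho$. In particular, $J^{\rm ref}\in\Omega$.*
2. *The solution of (3) from $\delta(0)=0$ stays in this ball and converges to $\mathcal A$. No point of $\mathcal A$ meets the target.*
3. *Fix $\eta>0$. Take $\varepsilon$ sufficiently small, then all $a_i$ sufficiently small, then $\omega$ sufficiently large. The solution of (1) with $u(0)$ at the Nash prices and $\delta(0)=0$ satisfies $|\delta(t)|<\rho$ for all $t\ge0$, and $\limsup_{t\to\infty}\operatorname{dist}(\delta(t),\mathcal A)\le\eta$.*

We use two standard persistence results. They follow from [15, Thm. 4.1], [16, Thm. 9.1] and Tikhonov's theorem [17, Thm. 11.1].

**(R)** Compact normally attracting manifolds and Hurwitz equilibria persist under $C^2$-small perturbations of the vector field, and they move little in $C^2$. Suppose a given solution converges to the manifold. Then the perturbed solution from the same point converges to the perturbed manifold, and it stays near the union of the original orbit and manifold.

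**(S)** Consider a smooth system $\dot p=\Phi(p,q,\mu)$, $\mu\dot q=\Psi(p,q,\mu)$. Suppose $\Psi(p,q^*(p),0)=0$, with $\partial_q\Psi$ Hurwitz there. Then such manifolds and equilibria of $\dot p=\Phi(p,q^*(p),0)$ persist for small $\mu>0$, $C^2$-close to their lifts to the graph of $q^*$. The induced vector fields are $C^1$-close. The statement about solutions in (R) also holds, with the boundary-layer orbit included, provided that orbit converges to $q^*(p(0))$.

In particular, both operations preserve the property of realizing $\mathcal U$.

*Proof of Theorem 3.* An integrator with a quadratic input can evaluate a nonlinear function of the *velocity* of a signal. We therefore first place $f$ on a fast carrier, so that the state can be recovered from its velocity.

*Step 1: a carrier.* Embed $\mathcal M$ in the open simplex $\{r\in\mathbb R^d: r_l>0,\ \sum_l r_l=1\}$ for some $d$. Let $\Pi$ be the nearest-point projection onto $\mathcal M$. Near $\mathcal M$ in $\mathbb R^d$, define
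$$G(r)=f(\Pi r)-\lambda(r-\Pi r),\qquad \Theta(r)=\theta\Big(\Pi\big(r/\textstyle\sum_l r_l\big)\Big)\in\mathbb R/2\pi\mathbb Z.$$
Let $\nu$ be a positive integer, and write $X\in\mathbb C^d\cong\mathbb R^{2d}$ as $X_l=r_le^{i\vartheta_l}$. Define a vector field $H(X)$ by
$$\dot r=G(r),\qquad \dot\vartheta_l=\nu-\lambda\sin\psi_l,\qquad \psi_l:=\vartheta_l-\nu\Theta(r).$$
The manifold $\mathcal A_0=\{r\in\mathcal M,\ \psi=0\}$ is invariant and carries the field $f$. The normal linearization is block triangular in $(r-\Pi r,\psi)$, and both diagonal blocks contract at rate $\lambda$. Fix $\lambda$ large compared with the tangential rates of $f$. Then $\mathcal A_0$ is normally attracting for every $\nu$. On a separate small neighborhood of $0$, set $H(X)=(i\nu-1)X$. Now $H$ realizes $\mathcal U$.

Put $E=H/(i\nu)$. Near $\mathcal A_0$,
$$E_l=X_l-\frac\lambda\nu X_l\sin\psi_l+\frac{e^{i\vartheta_l}G_l(r)}{i\nu}.$$
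On $\mathcal A_0$ this gives $DE=I+\lambda X\,d\Theta+O(1/\nu)$. The map $X\,d\Theta$ is bounded uniformly in $\nu$. Its square is zero, because $\Theta$ is invariant under positive scaling. Hence the eigenvalues of $DE$ tend to $1$ uniformly as $\nu\to\infty$.

On $\mathcal A_0$ we also have $|E_l|=(r_l^2+G_l(r)^2/\nu^2)^{1/2}$. For large $\nu$, these moduli define a map $C^1$-close to the inclusion of $\mathcal M$, so $E$ is injective on $\mathcal A_0$. Near $0$, we have $E(X)=(1+i/\nu)X$. Fix a large $\nu$. Then $E$ is a diffeomorphism from a neighborhood of $\mathcal A_0\cup\{0\}$ onto its image, and $-DE$ is Hurwitz there.

*Step 2: quadratic integrators.* Consider
$$\dot X=i\nu V,\qquad \mu_1\dot V=X-E^{-1}(V).$$
The fast Jacobian $-(DE)^{-1}$ is Hurwitz, and the reduced field is $H$. By (S), this system realizes $\mathcal U$ for small $\mu_1$.

Fix a ball containing the relevant values of $V$. The functions $\sqrt{1+w\cdot V}$, with $w$ small, span a dense subspace of $C^2$ on this ball. This is the usual ridge-function argument [18]. Derivatives in $w$ at $w=0$ lie in the closed span, and they give every monomial because no Taylor coefficient of $\sqrt{1+s}$ vanishes.

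By (R), we may thus replace $E^{-1}(V)$ by a finite sum $\sum_j b_j\sqrt{1+w_j\cdot V}$. By (S), the system
$$\dot X=i\nu V,\qquad \mu_1\dot V=X-\sum_j b_jq_j,\qquad \mu_2\dot q_j=1+w_j\cdot V-q_j^2$$
then realizes $\mathcal U$ for small $\mu_2$.

Replace $q_j$ by the coordinate $p_j=w_j\cdot(X/(i\nu))-\mu_2q_j$, which satisfies $\dot p_j=q_j^2-1$. Translate the origin onto the invariant manifold, and call the resulting coordinates $Y\in\mathbb R^m$. Every component of the field is now $\ell(Y)$ or $\ell(Y)^2-1$ for some affine function $\ell$.

An affine $\ell$ is the limit of $((1+s\ell)^2-1)/(2s)$ as $s\downarrow0$. After a small perturbation, each component is therefore a positive multiple of an affine square, minus a constant. Perturb the affine function so that its constant term is nonzero, and factor that term out. By (R), we obtain a system
$$\dot Y_k=\alpha_k\Big(\big(1+\textstyle\sum_jB_{kj}Y_j\big)^2-c_k\Big),\qquad \alpha_k>0,\quad B\in\mathbb Q^{m\times m},\tag{11}$$
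that realizes $\mathcal U$ and whose solution from $Y=0$ converges to the invariant manifold.

*Step 3: the market.* Let $h$ be a large common denominator of the entries of $B$, and let $\bar B\ge\max|B_{kj}|$ be an integer. Take an anchor $\mathsf o$ and *principal* deceivers $1,\dots,m$. Give each principal $j$ a total of $h\bar B$ pairs of *helper* deceivers $(\mathsf e,\mathsf e')$, with
$$z_{\mathsf e}=T-\delta_{\mathsf e}-\delta_j,\qquad z_{\mathsf e'}=T-\delta_{\mathsf e'}-\delta_{\mathsf e}.$$
For each $j$, principal $k$ is deceived by $h|B_{kj}|$ helpers of $j$. These helpers are primed if $B_{kj}>0$ and unprimed otherwise.

Put $T_0=\rho/2$ and $c_{\mathsf o}=1$, and put $c_k=(1+T_0)^2$ for helpers. Add private victims until every deceiver has the same number $D$ of victims, so that $\sum_iz_i=DT$. Take $D$ large enough that $1-c_k+4DT_0>0$ for all $k$. Complete the market to $N$ firms with passive firms of exposure zero, and set
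$$P_k^{\rm ref}=P^0+\frac{1-c_k+4DT_0}{M^2},\qquad \varepsilon_k=M^2\alpha_k'.$$
Here $\alpha'_k=\alpha_k/h$ for principals, $\alpha'_k=1/\mu_3$ for helpers, and $\alpha'_{\mathsf o}=1/\mu_4$. The target is profitable.

By (5) and (6), $M^2(P_k-P^0)\to4DT+1-(1+z_k)^2$ as $N\to\infty$, in $C^2$ on compact sets. So (3) converges to
$$\dot\delta_k=\alpha_k'\big((1+z_k)^2-c_k+4D(T_0-T)\big).\tag{12}$$

Use $T$ as a coordinate in place of $\delta_{\mathsf o}$. Then $\mu_4\dot T=4D(T_0-T)+O(\mu_4)$, so the limit $\mu_4\to0$ imposes $T=T_0$. In the resulting system the helpers are fast as $\mu_3\to0$. They have the quasi-steady state $\delta_{\mathsf e}=-\delta_j$, $\delta_{\mathsf e'}=\delta_j$, where their Jacobian is triangular with diagonal entries $-2(1+T_0)$. At this state, the variables $Y_j=h\delta_j$ obey exactly (11).

The lift of a point $Y$ satisfies
$$|\delta-T_0\mathbf e_{\mathsf o}|^2\le(1+2h\bar B+m)|Y|^2/h^2,$$
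where $\mathbf e_{\mathsf o}$ is the anchor's coordinate vector. For large $h$, the lifts of the manifold, the equilibrium and the orbit of $Y=0$ therefore lie in the ball $|\delta|<3\rho/4$. Starting from $\delta=0$, the first boundary layer is the segment from $0$ to $T_0\mathbf e_{\mathsf o}$. The helpers already start at their quasi-steady state.

Choose $h$, $D$, $\mu_3$, $\mu_4$ and $N$, in that order. Two applications of (S) and one of (R) prove claims 1 and 2. The target is met nowhere on $\mathcal A$ because fields in $\mathcal U$ have no zeros.

*Step 4: the closed loop.* The ball $|\delta|<\rho$ lies in $\Delta$ by Remark 1. Apply (S) to (2) without its remainder, with $u$ as the fast variable. Then restore the remainder by (R). The averaged solution from the Nash prices stays in the ball and converges to an attracting manifold whose projection is close to $\mathcal A$.

With $\varepsilon$ and the $a_i$ fixed, the near-identity averaging transformation [17, Sec. 10.4] turns (1) into (2) plus an $O(1/\omega)$ term on compact sets. Continuous dependence brings the true solution into a small neighborhood of the manifold. For large $\omega$, a converse Lyapunov function for this asymptotically stable compact set keeps the solution there. This proves claim 3. ∎

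**Remark 3.** Let $g$ be the torus automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Its suspension is a transitive Anosov flow and is structurally stable [19]. For small $\mathcal U$, the attractor $\mathcal A$ of (3) thus has a dense orbit, dense periodic orbits and positive topological entropy. Freezing $\delta$ at any point of $\mathcal A$ still gives exponentially stable averaged price dynamics, so the chaos comes entirely from the deceivers' adaptation.

## 4 Conclusion

We have identified three limits of the deception theory of [1], all present among identical firms. Unless P = NP, no polynomial-time method decides attainability, even with a 1% tolerance. Deciding whether a witness lies in a prescribed small ball is also NP-hard. Finally, a witness in that ball does not ensure convergence from the Nash equilibrium, since it can coexist with a chaotic attractor that captures the market.

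Our examples use many firms, designed deception graphs and widely separated integral gains. They do not determine what happens with equal integral gains or on typical graphs. It also remains open how many deceivers are needed for chaos.
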